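\documentclass[twoside,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[colorlinks]{hyperref}

\newcommand{\K}{\mathbb{K}}
\newcommand{\mat}[1]{\mathsf{#1}}
\newcommand{\ALG}{\ensuremath{\langle 4{\times}4{\times}4{:}48\rangle}}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The $n^{5/2}$ term in the cost of the recursive \ALG{} algorithm\\ is unavoidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On matrices of order $n=4^k$, the recursive rational \ALG{} algorithm forms $n^{\log_4 48}$ products and then combines them linearly.
We prove that, over any field of characteristic other than~$2$, the shortest linear straight-line program for this last step has $2n^{\log_4 48}+\Theta(n^{5/2})$ additions, subtractions and scalings.
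The program is not assumed to be recursive.
It follows that every implementation of the whole algorithm by three linear programs, with the same products, costs at least $\lambda^* n^{\log_4 48}+\Omega(n^{5/2})$, where $\lambda^*\le 5+\frac23$ is the best leading constant of such implementations.
We also lower the coefficient of $n^{5/2}$ in the known upper bound from $\frac{31}{16}$ to~$1$.
The proof rests on a general lower bound for Kronecker powers.
\end{abstract}

\tableofcontents

\section{Introduction}

This note is about the second term in the operation count of a recursive matrix multiplication algorithm, that is, about the price of a small leading constant.

Two $4\times4$ matrices can be multiplied with $48$ products over the complex numbers~\cite{AlphaEvolve}, and over rings in which $2$ is invertible~\cite{DPS}.
Dumas, Pernet, Sedoglavic, Stapleton and Tichavsk\'y~\cite{DPSST} optimized the linear part of the latter algorithm.
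Their program has $204$ linear operations, a number since lowered to $201$~\cite{Sidebottom}, and gives the leading constant $7+\frac38$.
With the alternative basis technique of~\cite{KS,BS}, they reach $6+\frac{13}{32}$ for square changes of basis, whose conversions cost $O(n^2\log n)$.
Their best constant uses rectangular encodings, with a total cost of
\begin{equation}\label{eq:source}
 \frac{17}{3}\,n^{\log_4 48}+\frac{31}{16}\,n^{5/2}+O\bigl(n^{\log_4 24}\bigr).
\end{equation}
The second term comes from the conversion of the output, and it is polynomially larger than the matrices themselves.
One could hope that a better program, optimized across many recursion levels, would remove it.
We show that its coefficient can be reduced but that its exponent cannot.

For comparison, the known optimality results for $2\times2$ matrices~\cite{Probert,Bshouty,KS,BS} concern the base case and the leading constant.
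For the \ALG{} algorithm, the argument in~\cite[\S2.2]{DPSST} charges one operation to each linear form that has to be produced.
After transposition it gives $2n^{\log_4 48}-2n^2$ operations for the output step, and we know of no better asymptotic lower bound.
To go further, one must count the \emph{auxiliary} values of a program.
An analysis of one recursion level does not suffice for this, because an auxiliary value may be shared between recursive calls and between levels.
For large base cases, sharing work between calls does produce large savings~\cite{AlmanYu}.

\subsection{Context: programs for a recursive algorithm}

Let $\mat L,\mat R$ (of size $48\times16$) and $\mat P$ (of size $16\times48$) be the canonical \textsc{lrp} representation displayed in~\cite[\S2.2]{DPSST}, over a field $\K$ of characteristic other than~$2$.
At order $n=4^k$, with the entries suitably ordered, the recursive algorithm computes
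\[
 \operatorname{Vect}(\mat{AB})=\mat P^{\otimes k}\Bigl(\mat L^{\otimes k}\operatorname{Vect}(\mat A)\odot\mat R^{\otimes k}\operatorname{Vect}(\mat B)\Bigr),
\]
where $\odot$ is the entry-wise product.
Note that $48^k=n^{\log_4 48}$, $32^k=n^{5/2}$ and $16^k=n^2$.

A \emph{program} is a linear straight-line program.
Each of its nodes is an input or a gate, and a gate computes a sum or a difference of two earlier nodes, or a constant multiple of one.
As in~\cite{DPSST}, every gate costs one operation, and copies are free.
An \emph{implementation} consists of any three programs for $\mat L^{\otimes k}$, $\mat R^{\otimes k}$ and $\mat P^{\otimes k}$.
Its cost is their total number of gates plus $48^k$.
Thus the products are fixed, but the programs are arbitrary.
All the variants that~\cite{DPSST} derives from the canonical matrices are implementations in this sense.

\subsection{Contributions: the second term of the complexity bound}

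We obtain the following results.
\begin{enumerate}
\item The shortest program for $\mat P^{\otimes k}$ has between
\[
 2\cdot48^k+\gamma\,32^k-3\cdot16^k\qquad\text{and}\qquad 2\cdot48^k+32^k+O(31^k)
\]
operations, for an absolute constant $\gamma>0$ (Theorem~\ref{thm:output}).
The lower bound remains true if the products are rescaled and an arbitrary invertible change of basis of the output is granted for free.
\item The least cost of an implementation, divided by $n^{\log_4 48}$, has a limit $\lambda^*\le\frac{17}3$, and every implementation costs at least
\[
 \lambda^*n^{\log_4 48}+\gamma\,n^{5/2}-6n^2
\]
(Theorem~\ref{thm:whole}).
In particular, no recursion with square changes of basis attains $\lambda^*$, whatever the fixed number of levels merged into its base case.
\item The lower bound comes from a theorem on Kronecker powers of any matrix whose rows fall into blocks, any three of which are independent (Theorem~\ref{thm:slp}).
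For a tall matrix with pairwise non-proportional rows, this theorem also decides when the rows of its powers can be computed, up to scalar factors, with $1+o(1)$ operations each (Corollary~\ref{cor:dichotomy}).
\end{enumerate}
The constant $\gamma$ is explicit but extremely small, so our lower bounds are of an asymptotic nature.
We do not determine $\lambda^*$.
Table~\ref{tab:summary} compares the bounds for the output step.

\begin{table}[htbp]\centering
\begin{tabular}{llcc}
\toprule
 & Method & Coefficient of $48^k$ & Next term\\
\midrule
Upper bounds & regular~\cite{DPSST} & $45/16$ & $O(16^k)$\\
 & square alternative basis~\cite{DPSST} & $85/32$ & $O(k\,16^k)$\\
 & inner dimension $24$~\cite{DPSST} & $29/12$ & $O(24^k)$\\
 & inner dimension $32$~\cite{DPSST} & $2$ & $\frac{31}{16}\,32^k$\\
 & Theorem~\ref{thm:output} & $2$ & $32^k$\\
\midrule
Lower bounds & one operation per form & $2$ & $-2\cdot16^k$\\
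 & Theorem~\ref{thm:output} & $2$ & $\gamma\,32^k$\\
\bottomrule
\end{tabular}
\caption{Number of operations needed to apply $\mat P^{\otimes k}$.}\label{tab:summary}
\end{table}

The proof has three steps.
Section~\ref{sec:geometry} shows that the columns of $\mat P$ lie in $16$ planes, any three of which are independent.
A gate that involves only columns therefore cannot tell $\K^{16}$ from the direct sum of these planes, which has dimension~$32$.
Section~\ref{sec:differences} shows that, in the $k$-th tensor power, each auxiliary value accounts on average for a bounded number of the $32^k$ dimensions, with a bound independent of~$k$.
Sections~\ref{sec:slp} and~\ref{sec:alt} turn this into operation counts.
The use of a larger space that satisfies all the local relations is the linear algebra method of bootstrap percolation on grids~\cite{BBMR}.
What we add is the control of the auxiliary values.

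\section{Geometry of the output matrix}\label{sec:geometry}

We view the columns $c_0,\dots,c_{47}$ of $\mat P$ as $4\times4$ matrices, in row-major order.
Agarwal~\cite[Theorem~4.3]{Agarwal} showed by exact computation that, in the family of algorithms of~\cite{LWH}, one of the three factors splits into $16$ dependent triples.
We need a stronger property, which can be checked by hand in suitable coordinates.

\subsection{Sixteen planes}

Consider the two bases $z^0_0=(1,0)$, $z^0_1=(0,1)$ and $z^1_0=(1,1)$, $z^1_1=(1,-1)$ of $\K^2$.
No two of these four vectors are proportional.
Let $E_0,E_1,F_0,F_1$ be copies of $\K^2$.
For $a=a_0a_1$ and $b=b_0b_1$ in $\{0,1\}^2$, put
\[
 u^j_a=z^j_{a_0}\otimes z^j_{a_1}\in E_0\otimes E_1,\qquad
 w^i_b=z^i_{b_0}\otimes z^i_{b_1}\in F_0\otimes F_1 .
\]
We identify both spaces with $\K^4$ by the first and third lines below.
The other two lines follow from them.
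\[
\begin{array}{llll}
u^0_{00}=(1,0,0,0), & u^0_{01}=(1,0,1,-1), & u^0_{10}=(0,1,0,0), & u^0_{11}=(0,1,1,1),\\[2pt]
u^1_{00}=(2,2,2,0), & u^1_{01}=(0,0,-2,0), & u^1_{10}=(2,-2,0,-2), & u^1_{11}=(0,0,0,2),\\[2pt]
w^0_{00}=(0,1,-1,1), & w^0_{01}=(0,0,-1,0), & w^0_{10}=(1,-1,0,1), & w^0_{11}=(1,0,0,0),\\[2pt]
w^1_{00}=(2,0,-2,2), & w^1_{01}=(0,0,0,2), & w^1_{10}=(-2,2,-2,0), & w^1_{11}=(0,2,0,0).
\end{array}
\]
Write $u\otimes w$ for the matrix with entries $u_pw_q$.
Up to non-zero factors, $32$ columns of $\mat P$ are the matrices $u^j_a\otimes w^i_b$ with $a_i=b_j$.
Table~\ref{tab:columns} gives their indices.

\begin{table}[htbp]\centering
$\begin{array}{c|cccc|cccc}
 & w^0_{00}&w^0_{01}&w^0_{10}&w^0_{11}&w^1_{00}&w^1_{01}&w^1_{10}&w^1_{11}\\ \hline
u^0_{00}&22&6&&&29&41&&\\
u^0_{01}&12&2&&&&&13&20\\
u^0_{10}&&&36&38&26&30&&\\
u^0_{11}&&&9&42&&&46&1\\ \hline
u^1_{00}&23&&25&&35&&19&\\
u^1_{01}&4&&45&&&7&&10\\
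u^1_{10}&&28&&0&40&&17&\\
u^1_{11}&&32&&44&&15&&5
\end{array}$
\caption{Indices of the columns of $\mat P$ that have rank one.}\label{tab:columns}
\end{table}

We say that $u^j_a\otimes w^i_b$ has \emph{type} $(i,j)$, and we pair it with the matrix obtained by flipping both $a_i$ and $b_j$.
Each of the other $16$ columns is a signed sum of one pair:
\begin{equation}\label{eq:triples}
\begin{array}{llll}
c_{37}=c_{22}-c_{36}, & c_{47}=c_{38}-c_{6}, & c_{43}=c_{9}-c_{12}, & c_{14}=c_{2}+c_{42},\\
c_{3}=c_{29}-c_{13}, & c_{33}=c_{41}-c_{20}, & c_{16}=c_{26}+c_{46}, & c_{39}=c_{1}-c_{30},\\
c_{8}=c_{23}-c_{28}, & c_{27}=-c_{0}-c_{25}, & c_{24}=c_{32}-c_{4}, & c_{34}=c_{44}+c_{45},\\
c_{21}=-c_{7}-c_{35}, & c_{31}=c_{10}+c_{19}, & c_{11}=c_{15}-c_{40}, & c_{18}=c_{5}-c_{17}.
\end{array}
\end{equation}
The columns thus lie in $16$ planes, each containing three pairwise non-proportional columns.
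With the factors in the order $E_i\otimes F_j\otimes E_{1-i}\otimes F_{1-j}$, the four planes of type $(i,j)$ are
\begin{equation}\label{eq:planes}
 \Delta_{ij}\otimes z^j_\alpha\otimes z^i_\beta\quad(\alpha,\beta\in\{0,1\}),
 \qquad\text{where }\Delta_{ij}=\operatorname{span}\bigl(z^j_0\otimes z^i_0,\ z^j_1\otimes z^i_1\bigr).
\end{equation}

\subsection{Independence of any three planes}

\begin{lemma}\label{lem:planes}
The sum of any three of the $16$ planes is direct.
\end{lemma}

\begin{proof}
Fix $i$ and $b$.
The four vectors $u^j_a$ with $a_i=b_j$ consist of a basis of $z^0_{b_0}\otimes E_{1-i}$ and a basis of $z^1_{b_1}\otimes E_{1-i}$, so they are independent.
As the $w^i_b$ form a basis, the eight planes with a given index $i$ are independent.
In the same way, the eight planes with a given index $j$ are independent.

Now let $p+p'+p''=0$, with the three terms in distinct planes.
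By the above, we may assume that $p$ has type $(i,j)$ and $p'$ has type $(1-i,1-j)$.
Exchanging $p$ and $p'$ if necessary, we may also assume that $p''$ has type $(i,j)$ or $(i,1-j)$.
By~\eqref{eq:planes}, $p'$ lies in $\zeta\otimes E_{1-i}\otimes F_{1-j}$ for some $\zeta=z^{1-j}_\alpha\otimes z^{1-i}_\beta$ in $E_i\otimes F_j$.
All four coordinates of $\zeta$ in the basis $z^j\otimes z^i$ are non-zero, so $\zeta\notin\Delta_{ij}$.

If $p''$ has type $(i,j)$, then $p+p''$ lies in $\Delta_{ij}\otimes E_{1-i}\otimes F_{1-j}$, and hence $p'=0$.
If $p''$ has type $(i,1-j)$, then the planes of $p$ and $p''$ have fixed, non-proportional factors in $E_{1-i}$.
Apply a linear form on $E_{1-i}$ that vanishes on the factor of $p''$ but not on that of $p$.
The images of $p$ and $p'$ sum to zero, and they lie in $\Delta_{ij}\otimes F_{1-j}$ and $\zeta\otimes F_{1-j}$.
Hence both are zero, and $p=0$.
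In both cases the two remaining terms share an index, so they vanish too.
\end{proof}

\section{Differences in a tensor power}\label{sec:differences}

In this section and the next one, $\K$ is any field.
Let $V_1,\dots,V_s$, with $s\ge3$, be non-zero subspaces of a space $V$, such that the sum of any three of them is direct.
Let $\wt V=V_1\oplus\dots\oplus V_s$ be their external direct sum, and let $\pi:\wt V\to V$ be the sum map.

A \emph{word} of $V^{\otimes k}$, or of $\wt V^{\otimes k}$, is a non-zero tensor $x_1\otimes\dots\otimes x_k$ in which each factor lies in one of the $V_\ell$.
A word determines its factors up to scalars, and each factor lies in only one $V_\ell$.
Hence every word $x$ of $V^{\otimes k}$ is the image under $\pi^{\otimes k}$ of a unique word $\wt x$ of $\wt V^{\otimes k}$, its \emph{lift}.

\begin{theorem}\label{thm:diff}
There is a constant $\Gamma$, depending only on $s$, with the following property.
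For every $k$ and every finite set $X\subset V^{\otimes k}$, the lifts of the words that are differences of two elements of $X$ span a space of dimension at most $\Gamma|X|$.
\end{theorem}

\begin{remark}
Pairwise independence would not be enough.
Take the three lines spanned by $x$, $y$ and $x-y$ in $\K^2$, and let $X$ consist of the $2^k$ tensors with all factors in $\{x,y\}$.
Its differences include $k2^{k-1}$ words with independent lifts.
\end{remark}

\subsection{Graphs and their projections}

We lift one tensor factor at a time.
For $0\le j\le k$, let $\pi_j:\wt V^{\otimes k}\to V^{\otimes j}\otimes\wt V^{\otimes(k-j)}$ apply $\pi$ to the first $j$ factors.
A \emph{$j$-graph} is a finite directed multigraph with the following data:
\begin{itemize}
\item each vertex has a \emph{position} in $V^{\otimes j}\otimes\wt V^{\otimes(k-j)}$, and positions need not be distinct;
\item each edge has a \emph{label}, which is a word of $\wt V^{\otimes k}$, and the labels are linearly independent;
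\item the position of the head of an edge minus that of its tail is the image of its label under $\pi_j$.
\end{itemize}
From now on we ignore the orientations.
A subgraph of a $j$-graph is a $j$-graph.
A $j$-graph has no loops and no parallel edges, because $\pi_j$ is injective on words and maps none of them to zero.
A $0$-graph is a forest, because a cycle would give a linear relation between labels.

For $j\ge1$, the \emph{color} of an edge is the index $\ell$ of the subspace containing the $j$-th factor of its label.

\begin{lemma}\label{lem:project}
Let $G$ be a $j$-graph with $j\ge1$, and let $\ell,b,b'$ be colors with $\ell\notin\{b,b'\}$.
Take any set of edges of color $\ell$, and identify any groups of vertices that are connected in $G$ by edges of colors $b$ and $b'$.
With suitable positions, the result is a $(j-1)$-graph.
\end{lemma}

\begin{proof}
By the independence assumption, there is a linear map $V\to\wt V$ that sends $V_\ell$ identically onto the summand $V_\ell$ and vanishes on $V_b+V_{b'}$.
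Apply it to the $j$-th factor of every position.
The two ends of an edge of color $b$ or $b'$ receive the same position.
The ends of an edge of color $\ell$ now differ by the image of its label under $\pi_{j-1}$.
\end{proof}

\subsection{A concave potential}

A direct induction on the number of edges per vertex would lose a constant factor at each level, since a vertex may be needed in several colors.
We use instead a slightly concave function of the degrees.
Splitting a vertex among the colors is then cheap, whereas merging many vertices gains a constant fraction of their weight.

Choose $\eps\le\frac12$, the reciprocal of an integer, such that $s^\eps\le1+\frac1{4s^2}$.
Then define successively
\[
 \mu=2^{1/\eps},\qquad t=\frac{8s^4\mu^2}{1-2^{-\eps}},\qquad e_0=(4t)^{3/\eps},\qquad D=se_0,\qquad\Gamma=\mu^2D,
\]
and
\[
 f(x)=x^{1-\eps},\qquad g(x)=\frac{x}{2D^\eps}+tf(x),\qquad\Phi(G)=\sum_{v}f(\deg v).
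\]
The functions $f$ and $g$ are increasing and concave, and they vanish at zero, so they are subadditive.
For $x_1\ge\dots\ge x_N>0$ with sum $S$, we have
\begin{equation}\label{eq:concave}
 \sum_i f(x_i)\le N^\eps f(S)\qquad\text{and}\qquad f(S)\le\sum_i i^{-\eps}f(x_i).
\end{equation}
The first inequality is Jensen's.
The second follows from $f(S)=\sum_i x_iS^{-\eps}$ and $S\ge ix_i$.

\begin{lemma}\label{lem:potential}
Let $G$ be a $j$-graph with $N$ vertices and $e$ edges.
\begin{enumerate}
\item[(a)] If $e\ge e_0$, then $\Phi(G)\ge g(e)$.
\item[(b)] In all cases, $e\le\Gamma N$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a given graph, (b) follows from (a).
Indeed, (b) is clear if $e<e_0$.
Otherwise (a) and~\eqref{eq:concave} give $e/(2D^\eps)\le N^\eps f(2e)\le2N^\eps e^{1-\eps}$, that is, $e\le\mu^2DN$.

Suppose that (a) fails.
Take a counterexample $G$ without isolated vertices, with $j$ minimal and then $e$ minimal.

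\medskip\noindent\emph{Step 1: all degrees are large.}
Fewer than $2e^{1/3}$ vertices have degree above $e^{2/3}$.
As $G$ is simple, they span at most $2e^{2/3}\le e/2$ edges.
So at least $e/2$ edges have an end of degree at most $e^{2/3}$.
Each end $v$ of an edge contributes $(\deg v)^{-\eps}$ to $\Phi(G)$, whence
\[
 g(e)>\Phi(G)\ge\tfrac12e^{1-2\eps/3}\ge2tf(e).
\]
Therefore $te^{-\eps}<1/(2D^\eps)$, and in particular $e>2D$.
Since $f(e-x)\ge(e-x)e^{-\eps}$, we obtain
\begin{equation}\label{eq:slope}
 g(e)-g(e-x)\le xD^{-\eps}\qquad(0\le x\le e).
\end{equation}
Suppose that a vertex has degree $\delta\le D$.
Deleting it leaves at least $e_0$ edges, so minimality and~\eqref{eq:slope} give $\Phi(G)\ge g(e-\delta)+\delta^{1-\eps}\ge g(e)$, a contradiction.
Hence all degrees exceed $D$.
In particular $G$ is not a forest, so $j\ge1$, and both (a) and (b) hold for all $(j-1)$-graphs.

\medskip\noindent\emph{Step 2: clusters.}
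A \emph{cluster} is a connected component of the graph formed by the edges of one color.
It is \emph{large} if it has at least $e_0$ edges, and \emph{small} otherwise.
Since $D=se_0$, every vertex lies in a large cluster.
Let $y_1\ge\dots\ge y_h$ be the numbers of edges of the large clusters.

Suppose that $h=1$.
Then one cluster contains all the vertices, and Lemma~\ref{lem:project} would turn an edge of another color into a loop.
So $G$ has only one color, and by the same lemma it is a $(j-1)$-graph, a contradiction.
Thus $h\ge2$, and
\begin{equation}\label{eq:Y}
 Y:=\sum_{i\ge2}f(y_i)\ \ge\ (h-1)f(e_0)\ \ge\ \frac{h\,f(D)}{2s}.
\end{equation}

\medskip\noindent\emph{Step 3: removing the small clusters.}
Assign to every vertex one large cluster that contains it.
Consider an edge of color $\ell$ in a small cluster.
The clusters assigned to its two ends have colors $b$ and $b'$ different from $\ell$.
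Take all such edges for a fixed triple $(\ell,b,b')$, and identify those of their ends that are assigned the same cluster.
By Lemma~\ref{lem:project}, this gives a $(j-1)$-graph on at most $h$ vertices, so it has at most $\Gamma h$ edges.
The small clusters therefore have at most $s^3\mu^2Dh$ edges in total.

Let $G'$ be the union of the large clusters, with $e'=\sum_iy_i$ edges.
By~\eqref{eq:slope} and~\eqref{eq:Y},
\begin{equation}\label{eq:small}
 g(e)\le g(e')+2s^4\mu^2Y .
\end{equation}

\medskip\noindent\emph{Step 4: the cost of separating the colors.}
Let $\delta_\ell(v)$ be the number of edges of color $\ell$ at $v$ in $G'$, and put
\[
 \Psi=\sum_{v,\ell}f(\delta_\ell(v)).
\]
A vertex is \emph{mixed} if it meets at least two colors in $G'$.
For such a vertex, let $\ell(v)$ and $b(v)$ be the colors of largest and second largest degree, with ties broken arbitrarily.
Put two mixed vertices in the same \emph{group} if they have the same color $\ell(v)$, the same color $b(v)$, and the same cluster of color $b(v)$.
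Order each group by decreasing $\delta_{\ell(v)}(v)$.
Its first $\mu$ vertices are \emph{early}, and the others, if any, are \emph{late}.
Put
\[
 \Lambda=\sum_{v\text{ late}}f\bigl(\delta_{\ell(v)}(v)\bigr).
\]

The difference $\Psi-\Phi(G')$ is the sum, over the mixed vertices, of
\[
 \sigma(v)=\sum_\ell f(\delta_\ell(v))-f(\deg_{G'}v).
\]
For a late vertex, we use the first inequality in~\eqref{eq:concave} and the choice of $\eps$:
\[
 \sigma(v)\le(s^\eps-1)f(\deg_{G'}v)\le\frac1{4s}f\bigl(\delta_{\ell(v)}(v)\bigr).
\]
For an early vertex, we use $\sigma(v)\le sf(\delta_{b(v)}(v))$.
If its cluster of color $b(v)$ is the $i$-th one, then $\delta_{b(v)}(v)\le y_i$.
Also $\delta_{b(v)}(v)\le y_2$, because two distinct clusters have at least that many edges at $v$.
Each cluster defines at most $s$ groups, hence at most $s\mu$ early vertices.
So the early vertices contribute at most $s^2\mu(f(y_2)+Y)\le2s^2\mu Y$.
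Altogether,
\begin{equation}\label{eq:split}
 \Phi(G)\ge\Phi(G')\ge\Psi-\frac{\Lambda}{4s}-2s^2\mu Y .
\end{equation}

\medskip\noindent\emph{Step 5: two lower bounds on $\Psi$.}
Each large cluster is a $(j-1)$-graph.
By (a) and the second inequality in~\eqref{eq:concave},
\begin{equation}\label{eq:apart}
 \Psi\ge\sum_ig(y_i)\ge g(e')+t(1-2^{-\eps})Y=g(e')+8s^4\mu^2Y .
\end{equation}

Next, let $\Lambda_{\ell,b}$ be the part of $\Lambda$ due to the vertices with $\ell(v)=\ell$ and $b(v)=b$.
For each color $\ell$, choose $b_\ell\ne\ell$ that maximizes $\Lambda_{\ell,b}$, so that $\sum_\ell\Lambda_{\ell,b_\ell}\ge\Lambda/s$.
Take the edges of color $\ell$ in $G'$, and merge each group with colors $(\ell,b_\ell)$ into one vertex.
By Lemma~\ref{lem:project}, the result $H_\ell$ is a $(j-1)$-graph.
Its number of edges $e_\ell$ is zero or at least $e_0$, so $\Phi(H_\ell)\ge g(e_\ell)$.

Degrees add up when vertices are merged, and $i^{-\eps}\le\frac12$ for $i>\mu$.
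By the second inequality in~\eqref{eq:concave}, the merging thus lowers the potential by at least $\frac12\Lambda_{\ell,b_\ell}$.
Summing over the colors, and using the subadditivity of $g$, we get
\begin{equation}\label{eq:merged}
 \Psi\ge\sum_\ell g(e_\ell)+\frac{\Lambda}{2s}\ge g(e')+\frac{\Lambda}{2s}.
\end{equation}

Finally, insert the average of~\eqref{eq:apart} and~\eqref{eq:merged} into~\eqref{eq:split}.
With~\eqref{eq:small}, this gives
\[
 \Phi(G)\ge g(e')+(4s^4\mu^2-2s^2\mu)Y\ge g(e')+2s^4\mu^2Y\ge g(e),
\]
contrary to the choice of $G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diff}]
Among the lifts in question, choose a basis of their span.
For each of them, draw one edge between two elements of $X$ whose difference is the corresponding word.
This is a $k$-graph on $|X|$ vertices, and Lemma~\ref{lem:potential}(b) applies.
\end{proof}

\section{Straight-line programs for Kronecker powers}\label{sec:slp}

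Let $\mat M$ be an $r\times m$ matrix whose rows are non-zero and pairwise non-proportional.
The rows of $\mat M^{\otimes k}$ are then pairwise non-proportional too.
We identify the value of a node of a program with its vector of coefficients in $V^{\otimes k}$, where $V=\K^m$.
In the lower bound we allow all gates $\pm v\pm w$ at unit cost, and we let the inputs be arbitrary vectors.

\subsection{A lower bound}

\begin{theorem}\label{thm:slp}
Suppose that the rows of $\mat M$ are partitioned into $s\ge3$ blocks, with spans $V_1,\dots,V_s$, and that the sum of any three of these spans is direct.
Put $d=\sum_\ell\dim V_\ell$ and $\gamma=1/(3\Gamma+r^2)$.
A program with $q$ inputs that computes a non-zero multiple of every row of $\mat M^{\otimes k}$ has at least
\[
 r^k+\gamma\,d^k-2q
\]
operations.
\end{theorem}

We first treat the gates that involve at most one auxiliary value.

\begin{lemma}\label{lem:local}
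Under the assumptions of Theorem~\ref{thm:slp}:
\begin{enumerate}
\item[(a)] if three words satisfy $u=v+w$, then $\wt u=\wt v+\wt w$;
\item[(b)] if $y$ is not a multiple of a row of $\mat M^{\otimes k}$, then at most $r^2$ rows occur in the expressions of $y$ as a linear combination of two rows.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) This is clear if $v$ and $w$ are proportional.
Otherwise, choose a position at which their factors are independent.
The flattening of $v+w$ along this position has rank one.
So, with this position written first, $v=x\otimes z$, $w=x'\otimes z$ and $u=(x+x')\otimes z$.
Each of $x$, $x'$ and $x+x'$ lies in some $V_\ell$.
By the independence assumption they lie in the same one, and the relation lifts.

(b) There is a position at which $y$ does not factor as a row of $\mat M$ times a tensor in the other positions, since otherwise $y$ would be a multiple of a row of $\mat M^{\otimes k}$.
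Fix such a position.
In an expression $y=\alpha u+\beta w$, the factors of the rows $u$ and $w$ at this position are distinct rows of $\mat M$, hence independent.
This ordered pair of factors therefore determines $\alpha u$ and $\beta w$.
There are fewer than $r^2$ such pairs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slp}]
Let $T$ be the number of gates.
For each row, \emph{mark} one node that holds a non-zero multiple of it.
At least $r^k-q$ gates are marked.
Call the inputs and the unmarked gates \emph{auxiliary}.
Their number $N$ satisfies $1\le N\le T-r^k+2q$.
Let $X$ consist of zero, the auxiliary values and their negatives, so that $|X|\le3N$.

Let $S\subseteq\wt V^{\otimes k}$ be spanned by the lifts of two kinds of words:
\begin{itemize}
\item the words that are differences of two elements of $X$;
\item the rows of Lemma~\ref{lem:local}(b), for every auxiliary value $y$ that is not a multiple of a row.
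\end{itemize}
By Theorem~\ref{thm:diff}, $\dim S\le(3\Gamma+r^2)N$.
As $0\in X$, the space $S$ contains the lift of every auxiliary value that is a word.

We show, in the order of the program, that $\wt u\in S$ for the value $u$ of every marked node.
This holds for inputs.
If $u$ is obtained by a scaling, its operand is a multiple of the same row, so it is auxiliary and the claim holds.
Let now $u=\pm v\pm w$.
If both operands are auxiliary, then $u$ is a difference of two elements of $X$.
Otherwise one operand, say $w$, is an earlier marked gate.
Then $\wt w\in S$, and $v\ne0$ because $u$ and $w$ are not proportional.
If $v$ is a multiple of a row, then $\wt v\in S$, whether $v$ is marked or auxiliary, and Lemma~\ref{lem:local}(a) gives $\wt u\in S$.
If it is not, then $v$ is auxiliary and $v=\pm u\pm w$, so $u$ is a multiple of a row of the second kind.

The lifts of the rows span $\wt V^{\otimes k}$.
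Hence $d^k\le(3\Gamma+r^2)(T-r^k+2q)$.
\end{proof}

\subsection{One operation per output}

We recall the classical way to apply a Kronecker power, one factor at a time~\cite{Yates}.
A program with $\tau$ operations for an $a\times b$ matrix gives a program for its $k$-th power with
\begin{equation}\label{eq:yates}
 \tau\sum_{i=0}^{k-1}a^ib^{k-1-i}
\end{equation}
operations.
For $a\ne b$, this equals $\tau(a^k-b^k)/(a-b)$.

\begin{corollary}\label{cor:dichotomy}
Let $\mat M$ have $r\ge3$ non-zero, pairwise non-proportional rows and $m<r$ columns.
The rows of $\mat M^{\otimes k}$ can be computed, up to non-zero factors, with $(1+o(1))r^k$ operations if and only if three rows of $\mat M$ are linearly dependent.
\end{corollary}

\begin{proof}
If no three rows are dependent, apply Theorem~\ref{thm:slp} with one block per row and $q=m^k$.
It gives at least $(1+\gamma-o(1))r^k$ operations.
Otherwise, rescale the rows so that one is the sum of two others.
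The rescaled matrix factors through dimension $r-1$, and its left factor costs one addition.
Applying~\eqref{eq:yates} to both factors gives $r^k+O(k(r-1)^k)$ operations, as in~\cite{BS}.
\end{proof}

\section{Alternative basis and conversion costs}\label{sec:alt}

We return to the \ALG{} algorithm, over a field of characteristic other than~$2$.
From now on, $\gamma$ is the constant of Theorem~\ref{thm:slp} for $r=48$ and $s=16$.

\subsection{The output program}

\begin{theorem}\label{thm:output}
\begin{enumerate}
\item[(a)] Let $\mat Q$ be any invertible matrix and $\mat D$ any invertible diagonal matrix.
Every program for $\mat Q\,\mat P^{\otimes k}\mat D$ has at least $2\cdot48^k+\gamma\,32^k-3\cdot16^k$ operations.
\item[(b)] There is a program for $\mat P^{\otimes k}$ with $2\cdot48^k+32^k+O(31^k)$ operations.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take a program with $T$ gates, all of them used, of which $A$ are additions or subtractions.
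All its $48^k$ inputs are used too, since no column is zero.
We apply the transposition principle (see, e.g.,~\cite{KKB}).
Counting one wire for each output, the program has $T+A+16^k$ wires and $T+48^k$ nodes.
When the wires are reversed, a node with $o$ outgoing wires becomes a signed sum of $o$ terms, which takes $o-1$ gates.
The scalings are kept, and the remaining signs are passed on to later gates or to the outputs.
This gives a program with $T-48^k+16^k$ operations that computes the rows of the transposed matrix up to sign.

After the change of coordinates given by $\mat Q$, this program has $q=16^k$ inputs and computes non-zero multiples of the rows of $(\mat P^{\intercal})^{\otimes k}$.
By Lemma~\ref{lem:planes}, Theorem~\ref{thm:slp} applies to $\mat P^{\intercal}$, with the triples~\eqref{eq:triples} as blocks and $d=32$.
Hence
\[
 T-48^k+16^k\ge48^k+\gamma\,32^k-2\cdot16^k .
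\]

(b) Suppose that a column is a signed sum of $\tau$ other columns.
It can then be removed with $\tau$ operations, by adding its input, with the appropriate signs, to the inputs of those columns.
Solve each relation in~\eqref{eq:triples} for one of its two columns of rank one.
This removes $16$ columns with $32$ operations, as in the encoding with inner dimension $32$ of~\cite{DPSST}, and it keeps all the columns of rank two.

Among the latter there are four-term relations (see also~\cite[Proposition~4.12]{Agarwal}).
One of them is
\[
 c_{47}=-c_{18}-c_{21}-c_{43},
\]
which removes one more column with $3$ operations.
Thus $\mat P=\mat P_3\mat P_2\mat P_1$, where $\mat P_1$ is $32\times48$ and costs $32$ operations, $\mat P_2$ is $31\times32$ and costs $3$, and $\mat P_3$ is $16\times31$.
By~\eqref{eq:yates}, applying $\mat P_1^{\otimes k}$, $\mat P_2^{\otimes k}$ and $\mat P_3^{\otimes k}$ in turn costs
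\[
 2(48^k-32^k)+3(32^k-31^k)+O(31^k).\qedhere
\]
\end{proof}

Part (a) covers all the variants obtained by sandwiching isotropies and by rescaling the products.
This includes the isotropies of order $n$ that are not Kronecker products of isotropies of order~$4$.

\subsection{The whole algorithm}

Let $F^*_n$ be the least cost of an implementation at order $n=4^k$.
We use the following result of~\cite[\S4.2]{DPSST}: each of $\mat L$ and $\mat R$ is the product of a $48\times24$ matrix, computable with $32$ operations, by a $24\times16$ matrix.
By~\eqref{eq:yates}, each of $\mat L^{\otimes k}$ and $\mat R^{\otimes k}$ then has a program with $\frac43\,48^k+O(24^k)$ operations.

\begin{theorem}\label{thm:whole}
The limit $\lambda^*=\lim F^*_n/n^{\log_4 48}$ exists, and for $n=4^k$ we have
\[
 \lambda^*n^{\log_4 48}+\gamma\,n^{5/2}-6n^2\ \le\ F^*_n\ \le\ \frac{17}{3}\,n^{\log_4 48}+n^{5/2}+O\bigl(n^{\log_4 31}\bigr).
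\]
In particular, if a family of implementations costs at most $\lambda\,n^{\log_4 48}+o(n^{5/2})$, then $\lambda>\lambda^*$.
\end{theorem}

\begin{proof}
The upper bound follows from the above programs for the inputs and from Theorem~\ref{thm:output}(b).

Let $T_k$ be the length of the shortest program for $\mat L^{\otimes k}$, and put
\[
 \alpha_{\mat L}=\inf_{h\ge1}\frac{T_h}{48^h-16^h}.
\]
By definition, $T_k\ge\alpha_{\mat L}(48^k-16^k)$ for all $k$.
Now fix $h$, and write $k=ph+\rho$ with $0\le\rho<h$.
Apply first $\rho$ of the factors, at a cost $O(16^k)$.
Then apply $48^\rho$ copies of the program~\eqref{eq:yates} for $(\mat L^{\otimes h})^{\otimes p}$.
This shows that
\[
 T_k\le\frac{T_h}{48^h-16^h}\,48^k+O(16^k),
\]
where the implied constant depends on $h$.
Hence $T_k/48^k$ tends to $\alpha_{\mat L}$, and $\alpha_{\mat L}\le\frac43$.
The same holds for $\mat R$, with a constant $\alpha_{\mat R}\le\frac43$.

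The three programs of an implementation are chosen independently.
By Theorem~\ref{thm:output}, the limit $\lambda^*$ therefore exists and equals $3+\alpha_{\mat L}+\alpha_{\mat R}$.
Moreover,
\[
 F^*_n\ge48^k+(\alpha_{\mat L}+\alpha_{\mat R})(48^k-16^k)+2\cdot48^k+\gamma\,32^k-3\cdot16^k,
\]
which gives the lower bound.
The last statement follows by comparing the two costs for large $n$.
\end{proof}

\begin{remark}
Take $h$ levels of the algorithm as a base case, with any programs, and with any alternative bases whose three inner dimensions are below $32^h$.
By~\eqref{eq:yates}, the resulting recursion costs $\lambda\,n^{\log_4 48}+o(n^{5/2})$ for some $\lambda$, and so $\lambda>\lambda^*$.
This applies to the standard basis and to all square changes of basis.
\end{remark}

\section{Conclusion}

Combining the products of the recursive \ALG{} algorithm takes $2n^{\log_4 48}+\Theta(n^{5/2})$ linear operations.
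The output encoding with inner dimension $32$ of~\cite{DPSST} is thus optimal among all linear programs, both in its leading constant and in the order of its conversion cost.
For the whole algorithm, the coefficient $\frac{31}{16}$ in~\eqref{eq:source} can be replaced by~$1$, but every implementation with these products exceeds the best leading term by $\Omega(n^{5/2})$.

Several questions remain.
We have not decided whether $\lambda^*=\frac{17}3$, that is, whether arbitrary programs for $\mat L^{\otimes k}$ and $\mat R^{\otimes k}$ need $\frac43-o(1)$ operations per row.
The gap between $\gamma$ and $1$ is very large, and closing it will need a finer argument than our potential.
Finally, Theorem~\ref{thm:slp} counts scalings and assumes that any three blocks are independent.
It would be useful to remove these two restrictions, since the second one excludes many algorithms whose three-term relations overlap.

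\end{document}
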